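# Sublinear Communication Thresholds in Distributed Quantum Hypothesis Testing: An Exactly Solvable Two-Qubit Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-rate distributed hypothesis testing, one bit per party is optimal for classical alternatives of full support, and for the quantum classes solved by Sreekumar, Hirche, Cheng and Berta. We show that an entangled alternative without full support can require almost linearly many bits. Alice and Bob share $n$ copies of $\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$, with $1/2\le p<1$. Bob's qubits have decayed completely under the null, and have undergone partial amplitude damping under the alternative. For this family, we determine the leading term of the logarithm of the optimal type II error, for every classical communication budget and every fixed type I constraint. When $p>1/2$, a budget of $\gamma n/\log n$ nats gives the Stein's exponent $\theta_0+c\gamma/\log\frac p{1-p}$, where $\theta_0$ is the one-bit exponent. Here $c=0$ if Bob sends the message, $c=1$ if Alice does, and $c=2$ for two-way or separable tests. Larger sublinear budgets give an infinite exponent when $c>0$, although the error is never zero. The example also shows that the multi-letter formula stated by those authors for arbitrary states can exceed the true exponent by an infinite amount.

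## I. Introduction

Two remote parties hold the halves of $n$ copies of a bipartite state, which is either $\rho_{AB}$ or $\tilde\rho_{AB}$. How much classical communication do they need in order to decide well? The zero-rate regime allows $o(n)$ bits, and the known solutions do not depend on which sublinear budget is chosen. For classical alternatives of full support, Han's one-bit scheme [2] is optimal among all zero-rate schemes [3]. Sreekumar, Hirche, Cheng and Berta [1] proved one-bit optimality for product quantum alternatives, and for pairs satisfying a support and a commutativity condition. For arbitrary pairs, they stated a multi-letter formula in terms of separable measurements.

We show that this picture does not extend to all states, even on two qubits. Fix $p\in[1/2,1)$, $q=1-p$ and $\eta\in(0,1)$. Let $\tau=q|0\rangle\langle0|+p|1\rangle\langle1|$ and

$$
\rho_{AB}=\tau\otimes|0\rangle\langle0|,\qquad
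\tilde\rho_{AB}=|g\rangle\langle g|+p(1-\eta)|10\rangle\langle10|,\qquad
|g\rangle=\sqrt q\,|00\rangle+\sqrt{p\eta}\,|11\rangle. \tag{1}
$$

These states arise when half of $\sqrt q|00\rangle+\sqrt p|11\rangle$ passes through an amplitude damping channel of transmissivity $0$ or $\eta$. One bit per party achieves the Stein's exponent $\theta_0:=-p\log(1-\eta)$. For $p>1/2$ and a budget of $\gamma n/\log n$ nats, we prove that the optimal exponents are

$$
\theta_{B\to A}=\theta_0,\qquad
\theta_{A\to B}=\theta_0+\frac{\gamma}{\log(p/q)},\qquad
\theta_{\leftrightarrow}=\theta_0+\frac{2\gamma}{\log(p/q)}, \tag{2}
$$

for every type I constraint $\epsilon\in(0,1)$. The subscript gives the direction of communication. Thus $\Theta(n/\log n)$ bits are necessary and sufficient to improve on one bit by a fixed amount. Within the zero-rate regime, the exponent takes every value in $[\theta_0,\infty]$. Equation (2) is a special case of Theorem 1, which covers all budgets.

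The proofs rest on a Jordan structure. A test vector of Bob that overlaps $|0^n\rangle$ acts on Alice's space, up to scale, as the identity plus a nilpotent operator. This operator is invertible, which rules out zero error. However, a Jordan chain of length $t$ carries an approximate null vector whose residual is factorially small in $t$. For achievability, we assemble a measurement for Alice from such vectors, and her message identifies a set of qubits on which the chains are long. For the converse, a dimension count shows that long chains occupy only a small part of her typical subspace.

### A. Related Work

Testing under communication constraints originates with Ahlswede and Csiszár [4]. For classical sources under a positivity assumption, interaction does not improve the zero-rate exponent [5]. A quantum problem at positive rate was treated in [6]. The zero-rate quantum problem was introduced in [1], which is the closest earlier work. Its Examples 8 and 10 have infinite exponents because a single copy can be discriminated perfectly, using constant communication.

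Local discrimination without a communication limit has been solved for several symmetric families [7], [8], [9]. For a pure state against white noise, Hayashi and Owari [7] showed that interaction can change the Hoeffding exponent, while in the Stein regime it affects only the third-order term. Cheng, Winter and Yu [8] asked whether an infinite restricted Chernoff exponent forces perfect discrimination with finitely many copies. Our example answers the Stein analogue in the negative for LOCC and separable tests. It does not settle their Chernoff question. Errors at most $e^{-cn\log n}$ were obtained by Bunth, Maróti, Mosonyi and Zimborás [10] for correlated states and unrestricted measurements. Here the copies are independent.

We borrow two techniques. Approximate null vectors of Jordan chains are familiar from the theory of pseudospectra [11]. Sampling a small measurement from a large one by an operator Chernoff bound goes back to Ahlswede and Winter [12] and Winter [13].

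Section II defines the models, Section III states the results, and Section IV proves them. Section V lists open questions.

### B. Notation

Logarithms are natural, $h$ is the binary entropy, and $\|\cdot\|$ is the vector or operator norm. We put $\mu=p/q\ge1$ and $\kappa=\sqrt{p\eta/q}$.

A set $S\subseteq[n]=\{1,\dots,n\}$ labels the basis vector $|S\rangle$ with ones exactly on $S$. Its *level* is $|S|$. The projector onto level $i$ is $\Pi_i$ on $n$ qubits and $\Pi_i^{(m)}$ on $m$ qubits. Hence $\tau^{\otimes n}=\sum_i\tau_i\Pi_i$, with $\tau_i=p^iq^{n-i}$.

Asymptotic estimates may depend on $p,\eta,\epsilon$, but are uniform in the communication budget.

## II. Problem Formulation

The hypotheses are $\mathsf H_0:\rho_{AB}^{\otimes n}$ and $\mathsf H_1:\tilde\rho_{AB}^{\otimes n}$. A test $0\le T\le I$ that accepts $\mathsf H_0$ has error probabilities

$$
\alpha(T)=1-\operatorname{Tr}[\rho_{AB}^{\otimes n}T],\qquad \beta(T)=\operatorname{Tr}[\tilde\rho_{AB}^{\otimes n}T].
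$$

For an integer budget $W\ge2$, we consider tests of the form

$$
T=\sum_{w=1}^WM_w^{A^n}\otimes N_w^{B^n}\le I,\qquad M_w,N_w\ge0. \tag{3}
$$

There are four classes.

- **$A\to B$:** $\{M_w\}$ is a POVM and $N_w\le I$. Alice sends one of $W$ classical messages to a tester who holds $B^n$. At zero rate, this is the model in which [1] defines $\theta_{\mathsf C}$, with Bob's link unrestricted.
- **$B\to A$:** the same with the parties exchanged.
- **$\leftrightarrow$:** the parties run a finite LOCC protocol with at most $W$ possible transcripts, after which one of them decides by a local measurement.
- **$\mathsf{SEP}$:** all tests of the form (3). This class contains the other three.

Let $\bar\beta_n^{\mathsf X}(\epsilon,W)$ be the infimum of $\beta(T)$ over tests in class $\mathsf X$ with $\alpha(T)\le\epsilon$. For a sequence of budgets $(W_n)$, the Stein's exponent is

$$
\theta_{\mathsf X}=\lim_{n\to\infty}-\frac1n\log\bar\beta_n^{\mathsf X}(\epsilon,W_n),
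$$

whenever the limit exists. The sequence has zero rate if $\log W_n=o(n)$.

### A. Existing Results

For distributions $P_{XY}$ and $Q_{XY}>0$, the zero-rate exponent is the minimum of $\mathsf D(\hat P\|Q)$ over all $\hat P$ with the marginals of $P$ [2], [3]. For a product quantum alternative, it is $\mathsf D(\rho_A\|\tilde\rho_A)+\mathsf D(\rho_B\|\tilde\rho_B)$ [1, Theorem 1].

Suppose that $\rho_A\otimes\rho_B\ll\tilde\rho_{AB}$ and that $\tilde\rho_{AB}$ commutes with a product eigenbasis of the null marginals on their supports. Then [1, Theorem 3(i)] uses a blowing-up lemma to reduce every zero-rate classical scheme to a one-bit scheme. For arbitrary states, [1, Theorem 3(ii)] asserts that

$$
\lim_{\epsilon\downarrow0}\theta_{\mathsf C}
=\theta^\star_{\mathsf{BSEP\text{-}ZR}}
:=\limsup_{n\to\infty}\frac1n\sup_{\mathcal M_n}\mathsf D\big(\mathcal M_n(\rho_{AB}^{\otimes n})\,\big\|\,\mathcal M_n(\tilde\rho_{AB}^{\otimes n})\big). \tag{4}
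$$

Here $\mathcal M_n=\{T,I-T\}$ ranges over separable measurements in which $T$ has $e^{o(n)}$ product terms.

## III. Main Results

Define

$$
F(x)=h(p)-h(p+x)\quad(0\le x\le q),\qquad \delta(R)=F^{-1}\big(\min\{R,h(p)\}\big)\quad(R\ge0).
$$

The function $F$ increases strictly from $0$ to $h(p)$, so $\delta$ is well defined. Set

$$
c_{B\to A}=0,\qquad c_{A\to B}=1,\qquad c_{\leftrightarrow}=c_{\mathsf{SEP}}=2.
$$

**Theorem 1 (Type II error at every budget).** *Consider the states (1), with $p\in[1/2,1)$ and $\eta\in(0,1)$.*

*(i) For every $\epsilon\in(0,1)$ and each of the four classes $\mathsf X$, uniformly in $W\ge2$,*

$$
-\frac1n\log\bar\beta_n^{\mathsf X}(\epsilon,W)=\left(1+O\Big(\frac{\log\log n}{\log n}\Big)\right)\left(\theta_0+c_{\mathsf X}\,\delta\Big(\frac{\log W}n\Big)\log n\right). \tag{5}
$$

*Two messages suffice in the class $\leftrightarrow$.*

*(ii) For every $n$ and $W$, a test of the form (3) with $\beta(T)=0$ has $\alpha(T)=1$.*

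The proof is in Section IV-A. With unlimited classical communication, the optimal error is $n^{-(q+o(1))n}$ if Alice sends and $n^{-(2q+o(1))n}$ with interaction. If Bob sends, no budget improves on the one-bit exponent. At zero rate, the theorem takes the following form.

**Corollary 2 (Thresholds inside the zero-rate regime).** *Consider the states (1). Let $\epsilon\in(0,1)$ and $\gamma\in[0,\infty]$, with the convention $0\cdot\infty=0$.*

*(i) If $p>1/2$ and $\frac{\log n}n\log W_n\to\gamma$, then $\theta_{\mathsf X}=\theta_0+c_{\mathsf X}\,\gamma/\log(p/q)$.*

*(ii) If $p=1/2$ and $\frac{\log^2n}n\log W_n\to\gamma$, then $\theta_{\mathsf X}=\theta_0+c_{\mathsf X}\sqrt{\gamma/2}$.*

The gain over $\theta_0$ is independent of $\eta$, whereas $\theta_0\to0$ as $\eta\to0$.

**Remark 3 (Both links at zero rate).** In our $A\to B$ scheme, Bob's test operators are supported on levels $0$ and $1$. He can therefore forward an $(n+2)$-dimensional quantum system to a separate tester, without knowing Alice's message. If his message to that tester must be classical, the exponent is $\theta_0$ for all message sizes, because the test then belongs to the class $B\to A$.

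### A. Limits of the multi-letter formula and of blowing-up

**Corollary 4 (Counterexamples).** *Consider the states (1).*

*(i) After $A$ and $B$ are exchanged, $\theta_{\mathsf C}=\theta_0<\infty$ for every $\epsilon\in(0,1)$, while $\theta^\star_{\mathsf{BSEP\text{-}ZR}}=\infty$. Hence (4) does not hold for arbitrary states.*

*(ii) There are product tests accepted with probability $e^{-o(n)}$ under $\mathsf H_0$ and $e^{-\omega(n)}$ under $\mathsf H_1$. However, every product test with $\alpha\le1/2$ has $\beta\ge e^{-n\theta_0-o(n)}$.*

The right-hand side of (4) is symmetric in the parties, and part (i) shows that the left-hand side is not. The failure lies in the achievability direction, where the argument in [1] produces product tests and does not reach general separable ones. The converse direction of (4) is unaffected. So are Theorems 1 and 3(i) of [1], whose hypotheses exclude (1).

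For classical distributions, the property in Theorem 1(ii) is absolute continuity, $P\ll Q$. Part (ii) of the corollary shows that this property is too weak to support a quantum blowing-up lemma with an $e^{o(n)}$ loss.

Finally, superexponential but nonzero error requires entanglement. The next statement is a variant of the bound for unextendible product bases in [8].

**Proposition 5 (Separable pairs).** *Let $\sigma,\tilde\sigma$ be finite-dimensional separable bipartite states. Suppose that every product vector in $\ker\tilde\sigma$ lies in $\ker\sigma$. Then there is $c<\infty$ such that $\operatorname{Tr}[\sigma^{\otimes n}T]\le c^n\operatorname{Tr}[\tilde\sigma^{\otimes n}T]$ for all $n$ and all separable $T\ge0$.*

## IV. Proofs

Three lemmas are stated where they are needed and proved in Section IV-E.

### A. Proof of Theorem 1

For $S\subseteq[n]$, let $L_S=\prod_{i\in S}|0\rangle\langle1|_i$ act on $A^n$. Given a vector $u=\sum_Su_S|S\rangle$ on $B^n$, define

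$$
\Lambda_u=\sum_S\kappa^{|S|}u_SL_S,\qquad \Gamma=\sum_i\tau_i(1-\eta)^i\,\Pi_i .
$$

Let $g_R$ be the vector equal to $|10\rangle$ on the copies in $R$ and to $|00\rangle+\kappa|11\rangle$ on the others. Then $\tilde\rho_{AB}^{\otimes n}=\sum_R\langle R|\Gamma|R\rangle\,|g_R\rangle\langle g_R|$, and

$$
\langle g_R|v\otimes u\rangle=\sum_{S\cap R=\emptyset}\kappa^{|S|}u_Sv_{R\cup S}=\langle R|\Lambda_u|v\rangle .
$$

Consequently, for every $M\ge0$,

$$
\operatorname{Tr}\big[\tilde\rho_{AB}^{\otimes n}(M\otimes|u\rangle\langle u|)\big]=\operatorname{Tr}\big[\Gamma\Lambda_uM\Lambda_u^\dagger\big]. \tag{6}
$$

If $N\ge0$ and $b=\langle0^n|N|0^n\rangle>0$, the Cauchy–Schwarz inequality gives

$$
N\ge b\,|u\rangle\langle u|,\qquad u=N|0^n\rangle/b,\qquad u_\emptyset=1. \tag{7}
$$

For this $u$, the operator $\Lambda_u-I$ strictly lowers the level, so $\Lambda_u$ is invertible. Also $\Gamma>0$. By (6), every term $M\otimes N$ with positive probability under $\mathsf H_0$ therefore has positive probability under $\mathsf H_1$. This proves part (ii).

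For part (i), let $n$ be large and put

$$
s=\frac1{\log^2n},\qquad \delta=\delta\Big(\frac{\log W}n\Big),\qquad \mathcal I=\{\ell\in\mathbb Z:|\ell-pn|\le n^{2/3}\},\qquad \Pi_{\mathcal I}=\sum_{\ell\in\mathcal I}\Pi_\ell .
$$

Then $\operatorname{Tr}[\tau^{\otimes n}\Pi_{\mathcal I}]\to1$. Since $F'\ge0$ and $F''\ge4$,

$$
F(x+x')\ge F(x)+2x'^2\qquad(x,x'\ge0,\ x+x'\le q). \tag{8}
$$

The usual estimate for binomial coefficients, together with $|h(x)-h(x')|\le h(|x-x'|)$, gives

$$
\log\binom{n'}{i}=n'h(x)+O(n^{2/3}\log n)\quad\text{if }0\le i\le n'\le n,\ \ i=xn'+O(n^{2/3}), \tag{9}
$$

uniformly in $x\in[0,1]$.

**Achievability.** The test $\Pi_{\mathcal I}\otimes|0^n\rangle\langle0^n|$ needs one bit in either direction. It has $\alpha\to0$ and $\beta\le e^{-n\theta_0+O(n^{2/3})}$. This suffices for $B\to A$, and for all classes when $\delta\le3s$. Assume from now on that $\delta>3s$.

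*Choice of parameters.* We use $j=1$ for the one-way scheme and $j=\lceil\log^3n\rceil$ for the two-way scheme. Let $t$ be the largest multiple of $j$ not exceeding $(\delta-s)n$, and set

$$
x=p+\frac tn,\qquad r=\Big\lfloor\frac{(1-x)t}{2x-1}\Big\rfloor,\qquad m=t+2r .
$$

Then $t\ge sn$, $x\le1-s$, and $\frac t{2x-1}-2<m\le\frac t{2x-1}\le\frac n2$. It follows that

$$
r+1\ge sm,\qquad r+t=xm+O(1),\qquad \ell-r=x(n-m)+O(n^{2/3})\quad(\ell\in\mathcal I).
$$

In particular, $0\le\ell-r\le n-m$ and $r\ge j$. Using $\binom mr=\binom m{r+t}$, (8), (9) and $nF(\delta)\le\log W$, we obtain for $\ell\in\mathcal I$

$$
\frac{\binom n\ell}{\binom mr\binom{n-m}{\ell-r}}=e^{nF(t/n)+O(n^{2/3}\log n)}\le We^{-ns^2}. \tag{10}
$$

Also $We^{-ns^2}\ge1$, by (8) and $\delta>3s$.

The first lemma supplies the approximate null vectors. Let $J=\sum_{i=1}^m|0\rangle\langle1|_i$ on $m=t+2r$ qubits.

**Lemma 6 (Approximate null vectors).** *Let $j$ divide $t$, with $j\le r$. Let $z>0$ and $y=ez^2/t$. There are a projector $P\le\Pi^{(m)}_r$ of rank $\binom mr-\binom m{r-j}$ and an operator $V=VP$, with range in levels $r,\dots,r+t$, such that*

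$$
\Pi^{(m)}_rV=P,\qquad \big\|\Pi^{(m)}_{r+k}V\big\|^2\le\frac{y^k}{k!},\qquad (I-z^{-j}J^j)V=\Pi^{(m)}_{r+t}V .
$$

The second lemma turns an operator on the first $m$ qubits into a measurement on all $n$. Let $\mathcal G$ be the group generated by qubit permutations and single-qubit Pauli $Z$ operators. Both hypotheses are invariant under $U\otimes U$ for $U\in\mathcal G$.

**Lemma 7 (Covering).** *With the above parameters, let $\Omega\ge0$ act on $m$ qubits and be supported on levels at least $r$. Assume $d=\operatorname{Tr}[\Omega\Pi_r^{(m)}]>0$, and put*

$$
\omega_k=\frac{\operatorname{Tr}[\Omega\Pi^{(m)}_{r+k}]}d,\qquad \chi=\sum_{k\ge0}\omega_k\mu^k\ge1,\qquad C=\frac1{\chi d}\sum_{\ell\in\mathcal I}\frac{\binom n\ell}{\binom{n-m}{\ell-r}}\,\Pi^{(n-m)}_{\ell-r}.
$$

*Suppose that $\sum_k\omega_k(9/q)^k\le e^{n^{1/4}}$. Then $\operatorname{Tr}[\tau^{\otimes n}(\Omega\otimes C)]=1+o(1)$. Moreover, for $K=\lceil n^4\|\Omega\|\|C\|\rceil$, there are $U_1,\dots,U_K\in\mathcal G$ and $\nu=1+o(1)$ such that the operators*

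$$
M_w=\frac1{\nu K}\,U_w(\Omega\otimes C)U_w^\dagger
$$

*satisfy $\sum_wM_w\le I$.*

By (10), $\|C\|\le\binom mrd^{-1}We^{-ns^2}$. In both schemes, Bob uses the vector

$$
u=|0^n\rangle-\frac{j!}{(\kappa z)^j}\sum_{S\subseteq[m],\,|S|=j}|S\rangle,
$$

for which $\Lambda_u=(I-z^{-j}J^j)\otimes I$. Put $Y=(VV^\dagger\otimes C)\otimes|u\rangle\langle u|$. Whenever $d\ge\operatorname{Tr}P$, equation (6), Lemma 6 and $\tau_{\ell+t}=\mu^t\tau_\ell$ give

$$
\operatorname{Tr}[\tilde\rho_{AB}^{\otimes n}Y]\le\frac{y^t}{t!}\sum_{\ell\in\mathcal I}\binom n\ell\tau_{\ell+t}(1-\eta)^{\ell+t}\le\Big(\frac{e\mu y}t\Big)^te^{-n\theta_0+O(n^{2/3})}. \tag{11}
$$

*One-way scheme.* Take $j=1$ and $z^2=t\log^3n$. Then $y=e\log^3n$ and

$$
\|u\|^2=1+\frac m{\kappa^2z^2}=1+O(1/\log n).
$$

Choose $\Omega=VV^\dagger$. Lemma 6 gives $\omega_k\le y^k/k!$, $\|\Omega\|\le e^y$ and

$$
d=\operatorname{Tr}P=\binom mr\frac{t+1}{r+t+1}\ge\frac1n\binom mr .
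$$

Since $e^{9y/q}\le e^{n^{1/4}}$, Lemma 7 applies, with $K\le\lceil n^5e^yWe^{-ns^2}\rceil<W$.

Alice measures $\{M_w\}$, completed by a rejecting outcome, and sends the result. On message $w$, the null is accepted if $B^n$ passes the projection onto $U_wu$. By invariance, under either hypothesis the acceptance probability is the expectation of $Y/(\nu\|u\|^2)$. Lemma 7 gives $\alpha\to0$, and (11) gives

$$
-\log\beta\ge n\theta_0+t\log n-O(t\log\log n+n^{2/3}). \tag{12}
$$

*Two-way scheme.* Take $j=\lceil\log^3n\rceil$ and $z=(j!)^{1/j}/\kappa\le j/\kappa$. Then $y=O(\log^8n/n)$, and all nonzero coefficients of $u$ are $\pm1$. Choose

$$
\Omega=\sum_{k=0}^ty^{k/2}\,\Pi^{(m)}_{r+k}.
$$

Now $\|\Omega\|=1$ and $d=\binom mr$. Since $\binom m{r+k}/\binom mr\le(m/(r+1))^k\le s^{-k}$, we have $\omega_k\le(\sqrt y/s)^k$, where $\sqrt y/s\to0$. Thus Lemma 7 applies, with $\chi\to1$ and $K\le\lceil n^4We^{-ns^2}\rceil$.

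Taking the inverse on the support, Lemma 6 gives $\|V^\dagger\Omega^{-1}V\|\le\sum_ky^{k/2}/k!$. Hence

$$
VV^\dagger\le e^{\sqrt y}\,\Omega. \tag{13}
$$

Let $\mathcal V$ be a list of at most $(2m)^{2j}$ strings in $\{0,1\}^m$ such that any $2j$ coordinates of a uniformly chosen entry are independent fair bits. To obtain one, evaluate all polynomials of degree below $2j$ at $m$ distinct points of the field of size $2^{\lceil\log_2m\rceil}$, and keep one bit of each value [15]. Write $Z^v=\prod_{i\le m}Z_i^{v_i}$. The protocol has three steps.

1. Alice applies the instrument with Kraus operators $M_w^{1/2}$, completed by a rejecting outcome, and sends $w$.
2. Bob measures the operators $|\mathcal V|^{-1}U_wZ^v|u\rangle\langle u|Z^vU_w^\dagger$, $v\in\mathcal V$, completed by a rejecting outcome, and sends $v$. This is a valid measurement: $2j$-wise independence cancels all off-diagonal terms, so these operators sum to a projector.
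3. Alice performs a binary measurement, chosen so that her overall accepting operator is
$$
\frac{e^{-\sqrt y}}{\nu K}\,U_wZ^v(VV^\dagger\otimes C)Z^vU_w^\dagger .
$$
Such a measurement exists because this operator is at most $M_w$, by (13) and because $Z^v$ commutes with $\Omega$.

There are at most $(K+1)(|\mathcal V|+1)\le W$ transcripts. Under either hypothesis, the acceptance probability is the expectation of $e^{-\sqrt y}Y/\nu$. Under the null,

$$
\operatorname{Tr}[\rho_{AB}^{\otimes n}Y]\ge\operatorname{Tr}[\tau^{\otimes n}(P\otimes C)]=\frac{\operatorname{Tr}P}{\chi d}\operatorname{Tr}[\tau^{\otimes n}\Pi_{\mathcal I}].
$$

The right-hand side tends to one, since

$$
1-\frac{\operatorname{Tr}P}d=\frac{\binom m{r-j}}{\binom mr}\le\Big(\frac r{r+t}\Big)^j\le(1-s)^j\to0 .
$$

Thus $\alpha\to0$, and (11) gives

$$
-\log\beta\ge n\theta_0+2t\log n-O(t\log\log n+n^{2/3}). \tag{14}
$$

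Since $t=\delta n-O(n/\log^2n)$, the bounds (12) and (14) prove achievability in (5).

**Converse.** We first bound a single product term. For an integer $t\ge0$, let

$$
\zeta_t=\max_{\ell\in\mathcal I}\ \binom n\ell^{-1}\sum_{i>\ell+t}\binom ni .
$$

**Lemma 8 (Bound for a product test).** *Let $0\le M\le I$, $N\ge0$, $b=\langle0^n|N|0^n\rangle>0$ and $\lambda\in(0,1]$. Suppose that*

$$
\sum_{S\ne\emptyset}(\kappa\lambda)^{|S|}\,|\langle S|N|0^n\rangle|\le\frac b2. \tag{15}
$$

*Then, for every integer $t\ge0$,*

$$
\operatorname{Tr}[\tilde\rho_{AB}^{\otimes n}(M\otimes N)]\ge\frac{\lambda^{2t}(1-\eta)^{pn+n^{2/3}+t}}{4(n+1)}\;b\,\Big(\operatorname{Tr}[\tau^{\otimes n}\Pi_{\mathcal I}M]-\zeta_t\Big).
$$

Let $T$ be as in (3), with $\alpha(T)\le\epsilon$. Since $\|M_w\|\|N_w\|\le1$, we may rescale the factors so that $M_w,N_w\le I$. The one-way classes need no rescaling. Put $a_w=\operatorname{Tr}[\tau^{\otimes n}M_w]$ and $b_w=\langle0^n|N_w|0^n\rangle$, so that $\sum_wa_wb_w\ge1-\epsilon$. Discard the terms with $b_w=0$.

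We now show that (15) holds for terms carrying a constant share of the null probability. Let $\vartheta=1$ for the class $A\to B$, and $\vartheta=1/n$ otherwise. Define

$$
E_w=\frac1{b_w}\sum_S\vartheta^{|S|}\,|\langle S|N_w|0^n\rangle|^2 .
$$

For $A\to B$, we have $E_w=\langle0^n|N_w^2|0^n\rangle/b_w\le1$ and $\sum_wa_w\le1$. For the other classes, $|\langle S|N_w|0^n\rangle|^2\le b_w\langle S|N_w|S\rangle$ gives

$$
\sum_wa_wE_w\le\sum_Sn^{-|S|}\operatorname{Tr}\big[(\tau^{\otimes n}\otimes|S\rangle\langle S|)\,T\big]\le(1+1/n)^n .
$$

In all cases, therefore, $\sum_wa_wE_w\le e$.

Set $H=2e/(1-\epsilon)$, and call $w$ *good* if $E_w\le Hb_w$. The remaining indices contribute at most $e/H=(1-\epsilon)/2$ to $\sum_wa_wb_w$. Choose

$$
\lambda^2=\frac{\vartheta}{8H\kappa^2n},
$$

which is at most one for large $n$. For good $w$, the Cauchy–Schwarz inequality bounds the left-hand side of (15) by

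$$
\sqrt{b_wE_w}\,\sqrt{(1+\kappa^2\lambda^2/\vartheta)^n-1}\le b_w\sqrt{H\big(e^{1/(8H)}-1\big)}\le\frac{b_w}2 .
$$

Moreover, $T\le I$ implies $\sum_wb_w\operatorname{Tr}[\tau^{\otimes n}(I-\Pi_{\mathcal I})M_w]=o(1)$. Summing Lemma 8 over the good indices yields

$$
\beta(T)\ge\frac{\lambda^{2t}(1-\eta)^{pn+n^{2/3}+t}}{4(n+1)}\Big(\frac{1-\epsilon}2-o(1)-\zeta_t\sum_wb_w\Big). \tag{16}
$$

Take $t=\lceil(\delta+s)n\rceil$. Then $\ell+t\ge(p+\delta+s/2)n$ for all $\ell\in\mathcal I$. If $\delta+s/2\ge q$, this gives $\zeta_t=0$. Otherwise $\log W=nF(\delta)$. In that case, the bound $\sum_{i\ge xn}\binom ni\le e^{nh(x)}$ for $x\ge1/2$, with (8) and (9), gives

$$
\zeta_t\le e^{-nF(\delta+s/2)+O(n^{2/3}\log n)}\le W^{-1}e^{-ns^2/2+O(n^{2/3}\log n)}=o(1/W). \tag{17}
$$

Since $\sum_wb_w\le W$, the last factor in (16) is bounded below by a positive constant. Hence

$$
-\log\beta(T)\le n\theta_0+\delta n\log(n/\vartheta)+O(\delta n+n/\log n).
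$$

This is the converse for $A\to B$ and for $\mathsf{SEP}$, and hence for $\leftrightarrow$.

For $B\to A$, the operators $N_w$ belong to a POVM, so $\sum_wb_w\le1$ whatever the budget. We may then take $t=\lceil sn\rceil$, for which (17) with $W=1$ and $\delta=0$ gives $\zeta_t=o(1)$. Now (16) gives $-\log\beta(T)\le n\theta_0+O(n/\log n)$. ∎

### B. Proof of Corollary 2

As $x\downarrow0$, we have $F(x)\sim x\log(p/q)$ if $p>1/2$, and $F(x)\sim2x^2$ if $p=1/2$. Thus $\delta(R)\sim R/\log(p/q)$ and $\delta(R)\sim\sqrt{R/2}$, respectively, as $R\downarrow0$. Substituting into (5) proves the claims for finite $\gamma$. The case $\gamma=\infty$ follows because $\delta$ is nondecreasing. ∎

### C. Proof of Corollary 4

Take the zero-rate budget $W_n=\lceil e^{n/\sqrt{\log n}}\rceil$. Corollary 2 provides $A\to B$ tests $T_n$ with $\alpha(T_n)\le1/2$ and $\beta(T_n)=e^{-\omega(n)}$. Both $T_n$ and $I-T_n$ are sums of $W_n$ positive product operators. The relative entropy between the two outcome distributions is at least $-\frac12\log\beta(T_n)-\log2$. Hence $\theta^\star_{\mathsf{BSEP\text{-}ZR}}=\infty$.

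Exchanging the systems leaves this quantity unchanged, and turns $\theta_{\mathsf C}$ into $\theta_{B\to A}=\theta_0$. This proves (i).

Some product term of $T_n$ has null probability at least $1/(2W_n)$, and its probability under the alternative is at most $\beta(T_n)$. On the other hand, every product test lies in the class $B\to A$ with $W=2$, so Theorem 1 gives the lower bound in (ii). ∎

### D. Proof of Proposition 5

Write $\tilde\sigma=\sum_i|\varphi_i\psi_i\rangle\langle\varphi_i\psi_i|$ as a finite sum with unnormalized product vectors. Let $\varphi\otimes\psi\neq0$ occur in a similar decomposition of $\sigma$. For every set $\mathcal A$ of indices,

$$
\varphi\in\operatorname{span}\{\varphi_i:i\in\mathcal A\}\quad\text{or}\quad\psi\in\operatorname{span}\{\psi_i:i\notin\mathcal A\}. \tag{18}
$$

Otherwise, the components of $\varphi$ and $\psi$ orthogonal to these spans would form a product vector in $\ker\tilde\sigma\setminus\ker\sigma$. Fix one expansion for each inclusion in (18) that holds. Let $c_0$ bound the $\ell_1$ norms of these finitely many coefficient vectors.

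Given $v\otimes u$ with $\langle\varphi|v\rangle\ne0$, choose $\mathcal A=\{i:|\langle\varphi_i|v\rangle|<|\langle\varphi|v\rangle|/c_0\}$. The triangle inequality excludes the first inclusion in (18). The second then provides $i\notin\mathcal A$ with $|\langle\psi_i|u\rangle|\ge|\langle\psi|u\rangle|/c_0$. Hence

$$
|\langle\varphi\psi|vu\rangle|^2\le c_0^4\,\langle vu|\tilde\sigma|vu\rangle .
$$

Summing over the decomposition of $\sigma$ proves the case $n=1$. Contracting a separable operator with separable states on all but one copy leaves a separable operator. We may therefore replace $\sigma$ by $\tilde\sigma$ one copy at a time, at a constant cost per copy. ∎

### E. Proof of Lemmas

#### 1) Proof of Lemma 6

Decompose $(\mathbb C^2)^{\otimes m}$ into orthogonal irreducible spin representations. Those that meet level $r$ have lowest level $r-a$ for some $0\le a\le r$, and this value of $a$ occurs with multiplicity $\binom m{r-a}-\binom m{r-a-1}$. Each has an orthonormal basis $\mathbf e_0,\dots,\mathbf e_{t+2a}$, with $\mathbf e_i$ at level $r-a+i$, such that

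$$
J\mathbf e_0=0,\qquad J\mathbf e_{i+1}=\sqrt{(i+1)(t+2a-i)}\;\mathbf e_i .
$$

Let $P$ project onto the span of the vectors $\mathbf e_a$ from all representations with $a<j$. The multiplicities telescope to the stated rank. In each of these representations, define

$$
V\mathbf e_a=\sum_{k\in\{0,j,2j,\dots,t\}}v_k\,\mathbf e_{a+k},\qquad v_k=z^k\prod_{i=0}^{k-1}\big[(a+i+1)(t+a-i)\big]^{-1/2},
$$

and let $V$ vanish on $\ker P$. Since $v_0=1$, we have $\Pi_r^{(m)}V=P$.

The operator $z^{-j}J^j$ annihilates $\mathbf e_a$ and maps $v_{k+j}\mathbf e_{a+k+j}$ to $v_k\mathbf e_{a+k}$. Therefore $(I-z^{-j}J^j)V\mathbf e_a=v_t\mathbf e_{a+t}$, which is the last identity of the lemma. Finally,

$$
v_k^2\le\frac{z^{2k}(t-k)!}{k!\,t!}\le\frac{y^k}{k!},
$$

because $t!/(t-k)!\ge(t!)^{k/t}\ge(t/e)^k$. Different representations are orthogonal, so this bounds $\|\Pi^{(m)}_{r+k}V\|^2$. ∎

#### 2) Proof of Lemma 7

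Averaging over $\mathcal G$ removes off-diagonal entries and equalizes the diagonal within each level. For uniform $U\in\mathcal G$, it follows that

$$
\mathbb E\big[U(\Omega\otimes C)U^\dagger\big]=\sum_if(i)\,\Pi_i,\qquad f(i)=\frac1\chi\sum_{k\ge0:\ i-k\in\mathcal I}\omega_k\frac{\binom n{i-k}}{\binom ni}.
$$

For $\ell\in\mathcal I$ and $0\le k\le n-\ell$,

$$
\frac{\binom n\ell}{\binom n{\ell+k}}=\prod_{a=1}^k\frac{\ell+a}{n-\ell-a+1}\le\Big(\frac{en}{n-\ell}\Big)^k\le(3/q)^k .
$$

If $k\le n^{1/4}$, each factor equals $\mu(1+O(n^{-1/3}))$, so the product equals $\mu^k(1+O(n^{-1/12}))$. The terms with larger $k$ are negligible in both $f(i)$ and $\chi$, since $\mu\le3/q$ and

$$
\sum_{k>n^{1/4}}\omega_k(3/q)^k\le(e/3)^{n^{1/4}}\to0 .
$$

Hence $f(i)\le1+o(1)$ for all $i$, and $f(i)=1+o(1)$ for $|i-pn|\le n^{2/3}/2$, uniformly in $i$. As $\tau^{\otimes n}$ is $\mathcal G$-invariant and concentrated on these levels, $\operatorname{Tr}[\tau^{\otimes n}(\Omega\otimes C)]=1+o(1)$.

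We use the matrix Chernoff bound [14, Theorem 1.1] in the following form. Let $X_w$ be independent random operators on an $n_0$-dimensional space, with $0\le X_w\le\varrho I$ and $\bar\mu=\|\sum_w\mathbb EX_w\|>0$. Then, for $0<\xi\le1$,

$$
\Pr\Big[\Big\|\sum_wX_w\Big\|\ge(1+\xi)\bar\mu\Big]\le n_0\,e^{-\xi^2\bar\mu/(3\varrho)} .
$$

Apply it to $X_w=U_w(\Omega\otimes C)U_w^\dagger$, for independent uniform $U_1,\dots,U_K\in\mathcal G$. Here $n_0=2^n$, $\varrho=\|\Omega\|\|C\|$ and $\bar\mu=K\max_if(i)$. With $\xi=1/n$, the probability is at most $2^ne^{-(1-o(1))n^2/3}<1$. Some choice of the unitaries therefore satisfies the claim with $\nu=(1+1/n)\max_if(i)$. ∎

#### 3) Proof of Lemma 8

Let $u$ be as in (7), and put $G=(\Lambda_u^\dagger)^{-1}$ and $D=\sum_i\lambda^i\Pi_i$. Since $\Lambda_u^\dagger-I$ strictly raises the level, $G$ never lowers it. We have $DL_S^\dagger D^{-1}=\lambda^{|S|}L_S^\dagger$ and $\|L_S\|=1$. Thus (15) gives $\|D\Lambda_u^\dagger D^{-1}-I\|\le1/2$, and so

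$$
\|DGD^{-1}\|\le2 .
$$

For $\ell\in\mathcal I$, let $Q_\ell$ project onto the space of level-$\ell$ vectors $\varphi$ for which $G\varphi$ has no component above level $\ell+t$. This requirement imposes at most $\sum_{i>\ell+t}\binom ni$ linear conditions, so

$$
\operatorname{Tr}[\Pi_\ell-Q_\ell]\le\zeta_t\binom n\ell. \tag{19}
$$

Every such $\varphi$ satisfies $\lambda^{\ell+t}\|G\varphi\|\le\|DG\varphi\|\le2\lambda^\ell\|\varphi\|$. Therefore

$$
GQ_\ell G^\dagger\le4\lambda^{-2t}\sum_{i=\ell}^{\min\{\ell+t,\,n\}}\Pi_i\le\frac{4\lambda^{-2t}}{\tau_\ell(1-\eta)^{\ell+t}}\,\Gamma .
$$

The second inequality uses $\tau_i\ge\tau_\ell$ for $i\ge\ell$, which holds because $p\ge q$. Multiplying by $\Lambda_u^\dagger$ on the left and by $\Lambda_u$ on the right, and summing over $\ell\in\mathcal I$, gives

$$
\Lambda_u^\dagger\Gamma\Lambda_u\ge\frac{\lambda^{2t}(1-\eta)^{pn+n^{2/3}+t}}{4(n+1)}\sum_{\ell\in\mathcal I}\tau_\ell Q_\ell .
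$$

By (19) and $M\le I$,

$$
\sum_{\ell\in\mathcal I}\tau_\ell\operatorname{Tr}[Q_\ell M]\ge\operatorname{Tr}[\tau^{\otimes n}\Pi_{\mathcal I}M]-\zeta_t .
$$

Combining these two inequalities with (6) and (7) proves the lemma. ∎

## V. Concluding Remarks

For the two-qubit family (1), the zero-rate Stein's exponent depends on the size of the sublinear budget, on which party sends, and on whether the other may reply. Theorem 1 determines all three effects, with a strong converse. Any characterization of the exponent that covers arbitrary states must therefore specify the budget and the pattern of communication.

The example uses the singularity of the alternative in an essential way, since $\rho_{AB}\ll\tilde\rho_{AB}$ would bound every exponent by $\mathsf D(\rho_{AB}\|\tilde\rho_{AB})$. It does not decide whether a blowing-up lemma holds under the condition $\rho_A\otimes\rho_B\ll\tilde\rho_{AB}$ alone. We also do not know which scales besides $n/\log n$ and $n/\log^2n$ can be thresholds in finite dimension, or whether some sublinear budget suffices for every pair of states.
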